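\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Pp}{\mathcal{P}^{+}}
\newcommand{\Pm}{\mathcal{P}^{-}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}

\begin{document}

\title{PARTIAL REGULARITY OF THE VALUE OF NONDEGENERATE STOCHASTIC DIFFERENTIAL GAMES WITH TWO REFLECTING BARRIERS}
\author{Claude}
\date{Autonomous unpublished manuscript}
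\maketitle

\noindent{\bf Abstract}\hskip4mm This paper is concerned with the smoothness of the value functions of zero-sum stochastic differential games with two reflecting barriers. The control spaces are compact, the coefficients are continuous and Lipschitz in the state variables, and the diffusion coefficient, which both players may control, is nondegenerate. We prove that if the game has a value, in particular if the Isaacs condition holds, then this value is a classical solution of the Isaacs equation on a dense open subset of the region where it lies strictly between the barriers. The Hamiltonian need not be convex, concave or differentiable. Two examples in dimension $12$ show that the result is sharp. The lower value function of a nondegenerate game without a value can fail to be $C^2$ on every open set. Under the Isaacs condition, the singular set can contain any prescribed closed nowhere dense set of states, and so it can have positive measure. The first example also gives a uniformly elliptic equation $F(D^2w)=0$ in $\R^{17}$ with a viscosity solution which is nowhere $C^2$. Thus the differentiability of $F$ cannot be dropped from the partial regularity theorem of Armstrong, Silvestre and Smart.

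\section{\large Introduction}

In this paper we ask where the value of a zero-sum stochastic differential game satisfies its Isaacs equation in the classical sense. Since the work of Fleming and Souganidis~\cite{FS}, the link between such games and their equations has been made through viscosity solutions. Buckdahn and Li extended this link to payoffs defined by backward stochastic differential equations (BSDEs) in~\cite{BL1}. In~\cite{BL} they treated payoffs defined by the BSDEs with two reflecting barriers of Cvitani\'c and Karatzas~\cite{CK} and Hamad\`ene and Hassani~\cite{HH}. They showed that the lower value $W^-$ and the upper value $W^+$ are deterministic, continuous and Lipschitz in space, that each is the unique viscosity solution of an Isaacs equation with two obstacles, and that $W^-=W^+$ under the Isaacs condition. We work in their framework. When the players control the diffusion coefficient, the feedback controls suggested by the Isaacs equation depend on the second derivatives of the value. It is therefore natural to ask whether, and where, these derivatives exist and are continuous.

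For one player and a nondegenerate diffusion, the Hamiltonian is convex or concave, and the answer is given by the theory of Evans~\cite{Ev} and Krylov~\cite{Kr}. For two players, classical solutions are known to exist for special structures, such as that of Cabr\'e and Caffarelli~\cite{CC}. They do not exist in general: Nadirashvili and Vl\u{a}du\c{t}~\cite{NV1},~\cite{NV2} found solutions of uniformly elliptic equations, including Isaacs equations, with an isolated singularity. One can thus only hope for partial regularity. Building on the small perturbation theorem of Savin~\cite{Sa}, Armstrong, Silvestre and Smart~\cite{ASS} proved that a solution of a uniformly elliptic equation $F(D^2w)=0$ is $C^{2,\alpha}$ outside a closed set of positive Hausdorff codimension, provided that $F$ has a uniformly continuous derivative. Parabolic versions of these two theorems are due to Y.~Wang~\cite{YW} and Daniel~\cite{Da}. The differentiability assumption is restrictive for games, whose Hamiltonians typically have a corner wherever an optimal action jumps. Recently Guti\'errez and Huang~\cite{GH} obtained partial regularity for classes of nondifferentiable operators, among them Isaacs operators with additional structure. We know of no earlier result which gives, for the value of a general nondegenerate game, even one open set between the barriers on which it is a classical solution.

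Every uniformly elliptic operator can be written as a sup-inf of affine ones, so this form alone carries no information. The point of the present paper is that the \emph{existence of a value} does. Our main result (Theorem 4.1) is the following. Under the assumptions of~\cite{BL}, let $\mathcal O$ be an open set on which the diffusion is nondegenerate and on which $W^-$ and $W^+$ coincide and lie strictly between the barriers. Then the value is of class $C^{1,2}$, with locally H\"older continuous Hessian, on a dense open subset of $\mathcal O$. Only continuity is required of the coefficients as functions of time and of the controls. The same conclusion holds for $W^-$ in a game without a value, provided that the maximizing player has finitely many actions.

We then show, in dimension $12$, that the hypothesis cannot be omitted and that the conclusion cannot be improved to a bound on the size of the singular set. There is a nondegenerate game whose lower value is $C^2$ on no open set (Theorem 5.1). From it we obtain a uniformly elliptic equation $F(D^2w)=0$ in $\R^{17}$ with a solution whose singular set is the whole space (Corollary 5.1). To our knowledge, it was not known whether partial regularity can fail for such equations. Furthermore, every closed nowhere dense subset of $\R^{12}$ is contained, at all times, in the singular set of the value of a nondegenerate game which satisfies the Isaacs condition (Theorem 5.2).

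The proof of Theorem 4.1 starts from an elementary property of saddle points. The set on which the lower and the upper Hamiltonians agree splits into finitely many closed pieces, and on each piece the increments of the Hamiltonian are almost linear in the Hessian (Proposition 3.1). The derivatives of the value may well stay in a part of this set where the Hamiltonian has corners. However, one piece always contains a \emph{relatively} open part of the set of derivatives which the value actually takes, and we show that this is enough (Lemma 4.1). We conclude by an improvement of flatness, following the method of Caffarelli~\cite{Ca}, Savin~\cite{Sa} and~\cite{ASS}. The building block of both examples is the function of Nadirashvili and Vl\u{a}du\c{t}. The new step there is a way of inserting a copy of its singularity at any point where a solution is smooth, with no loss in the ellipticity constants (Lemma 5.2).

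The paper is arranged in the following way. Section 2 collects the tools from the theory of uniformly parabolic equations. Section 3 describes the game and proves the decomposition of its Hamiltonian. Section 4 contains the regularity theorem, and Section 5 the examples. The proofs of three auxiliary lemmata are deferred to the appendix (Section 6).

\section{\large Preliminaries}

We denote by $\Sy^n$ the space of symmetric $n\times n$ matrices, with the norm $|M|=(\tr M^2)^{1/2}$, and by $\B_r(x)$ the open ball in $\R^n$. In this section time runs forward. For $z=(t,x)$ we put $Q_r(z)=(t-r^2,t)\times\B_r(x)$, and we write $\B_r$ and $Q_r$ when the base point is the origin. A \emph{cylinder} is the product of a bounded open interval and an open ball. The symbols $D$ and $D^2$ refer to the space variable. For $0<\lambda\le\Lambda$ the Pucci operators are
$$\Pp(M)=\max\{\tr(aM):\ \lambda I\le a\le\Lambda I\},\qquad \Pm(M)=-\Pp(-M).$$
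For viscosity solutions and their stability we refer to~\cite{CIL}.

We say that $w$ is \emph{twice differentiable} at $z=(t,x)$ if there is $(q,p,M)\in\R\times\R^n\times\Sy^n$ such that, as $(t',x')\to z$ with $t'\le t$,
\begin{equation}\label{taylor}
w(t',x')=w(z)+q(t'-t)+p\cdot(x'-x)+\tfrac12M(x'-x)\cdot(x'-x)+o(|t'-t|+|x'-x|^2).
\end{equation}
The triple is then unique, and it is denoted by $(\partial_tw(z),Dw(z),D^2w(z))$.

\vskip0.3cm\noindent{\bf 2.1 Known results on uniformly parabolic equations}\vskip0.2cm

\begin{lemma}
{\rm(i)} Let $Q$ be a cylinder, and let $F$ be continuous on $\overline Q\times\R^n\times\Sy^n$ and satisfy
$$F(z,p,M)-F(z,p',M')\le\Pp(M-M')+C|p-p'|.$$
Then every continuous viscosity solution of $\partial_tw=F(z,Dw,D^2w)$ in $Q$ is twice differentiable, and satisfies the equation, at almost every point.

{\rm(ii)} Let $\psi\in C(\overline{Q_r})$ be a viscosity subsolution of $\partial_t\psi=\Pp(D^2\psi)+C$ in $Q_r$. Suppose that $\psi\le0$ on the parabolic boundary and that $\max\psi>0$. Then there is a set of positive measure of points $(t,x)\in Q_r$ for each of which some $p$ with $|p|\le r^{-1}\max\psi$ satisfies
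$$\psi(t',x')\le\psi(t,x)+p\cdot(x'-x)\quad\mbox{for all }(t',x')\in Q_r\mbox{ with }t'\le t.$$

{\rm(iii)} Let $w\in C(\overline{Q_1})$, and let $w$ and $-w$ be viscosity subsolutions of $\partial_tw=\Pp(D^2w)+|Dw|+1$ in $Q_1$. Then $\|w\|_{C^\beta(\overline{Q_{3/4}})}\le C(1+\max|w|)$, where $\beta>0$ and $C$ depend only on $n,\lambda,\Lambda$.
\end{lemma}

For (i) see Crandall, Kocan and \'Swi\c{e}ch~\cite{CKS}. Part (ii) is contained in the Aleksandrov--Bakelman--Pucci--Krylov--Tso estimate with contact set; see L.~Wang~\cite{LW} or Imbert and Silvestre~\cite{IS}. Part (iii) is the Krylov--Safonov estimate for viscosity solutions; see~\cite{LW} and~\cite{CKS}.

\vskip0.3cm\noindent{\bf 2.2 Two consequences}\vskip0.2cm

The first consequence turns inequalities which hold almost everywhere into viscosity inequalities. Results of this kind are known (cf.~\cite{CKS}); we include the short proof of the form that we use.

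\begin{lemma}
Let $w$ be continuous and almost everywhere twice differentiable in a cylinder $Q$, and let it be a viscosity subsolution of $\partial_tw=\Pp(D^2w)+C$ for some constant $C$. Let $G(z,p,M)$ be continuous, and nondecreasing in $M$. If $\partial_tw\le G(z,Dw,D^2w)$ almost everywhere in $Q$, then this inequality holds in the viscosity sense.
\end{lemma}

\begin{proof}
Let $\varphi$ be smooth and let $w-\varphi$ have a local maximum at $z_0$, with $w(z_0)=\varphi(z_0)$. Put $\tilde\varphi(z)=\varphi(z)+|z-z_0|^4$. For small $r$, the function $\psi=w-\tilde\varphi+r^8$ satisfies the assumptions of Lemma 2.1(ii) on $Q_r(z_0)$, with $\max\psi=r^8$. Hence we can choose a contact point $z_r$ at which $w$ is twice differentiable and satisfies the given inequality. At this point $\partial_t\psi\ge0$, $D^2\psi\le0$ and $|D\psi|\le r^7$. Therefore
$$\partial_t\tilde\varphi(z_r)\le\partial_tw(z_r)\le G\big(z_r,D\tilde\varphi(z_r)+D\psi(z_r),D^2\tilde\varphi(z_r)\big),$$
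and it remains to let $r\to0$.
\end{proof}

\begin{remark}
Applying the lemma to $w$ and $-w$, we recover the familiar fact that a function of $x$ which is locally $C^{1,1}$, and which solves an elliptic equation with a continuous operator almost everywhere, is a viscosity solution.
\end{remark}

The second consequence concerns operators which are almost linear on matrices of moderate size. For a matrix $a$ with
\begin{equation}\label{ell}
2\lambda I\le a\le(\Lambda-\lambda)I,
\end{equation}
and for $0<\eps\le\lambda$ and $\theta>0$, we define
\begin{equation}\label{G}
G_{a,\eps,\theta}(M)=\max\big\{\tr(aM)+\eps|M|,\ \Pp(M)-\theta\big\}.
\end{equation}
We have $\tr(aM)+\eps|M|=\max_{|E|\le\eps}\tr((a+E)M)$, and $\lambda I\le a+E\le\Lambda I$ whenever $|E|\le\lambda$. So $G_{a,\eps,\theta}$ is nondecreasing, and
\begin{equation}\label{slack}
\tr(aM)+\lambda|M|\le\Pp(M),\qquad G_{a,\eps,\theta}(M)\le\Pp(M).
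\end{equation}

\begin{lemma}
Let $\alpha\in(0,1)$. There are $\eps\in(0,\min\{1,\lambda\}]$, $\kappa\in(0,\frac12)$ and $C_0>0$, depending only on $n,\lambda,\Lambda,\alpha$, with the following property. Let $a$ satisfy \eqref{ell}. Let $w\in C(\overline{Q_1})$ be such that $\osc_{\B_1}w(t,\cdot)\le1$ for all $t\in[-1,0]$, and such that $w$ and $-w$ are viscosity subsolutions in $Q_1$ of
\begin{equation}\label{flat}
\partial_tw=G_{a,\eps,1/\eps}(D^2w)+\eps(1+|Dw|).
\end{equation}
Then $\osc_{Q_1}w\le C_0$, and there are $p\in\R^n$ and $M\in\Sy^n$ with $|p|+|M|\le C_0$ and
$$\osc_{x\in\B_\kappa}\big(w(t,x)-p\cdot x-\tfrac12Mx\cdot x\big)\le\kappa^{2+\alpha}\quad\mbox{for all }t\in[-\kappa^2,0].$$
\end{lemma}

The proof is given in Section 6.1.

\section{\large Stochastic Differential Games with Two Barriers and Saddle Points of Their Hamiltonians}

We first recall the game of~\cite{BL}. Let $B$ be the $d$-dimensional Brownian motion on the Wiener space over $[0,T]$. The control spaces $U$ of Player I and $V$ of Player II are compact metric spaces. We are given functions
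$$(b,\sigma):[0,T]\times\R^n\times U\times V\to\R^n\times\R^{n\times d},\qquad f:[0,T]\times\R^n\times\R\times\R^d\times U\times V\to\R,$$
a terminal payoff $\Phi:\R^n\to\R$, and barriers $h,h':[0,T]\times\R^n\to\R$. They satisfy the following conditions.

\begin{itemize}
\item[(H3.1)] The functions $b$ and $\sigma$ are continuous, and they are Lipschitz in $x$, uniformly in $(t,u,v)$.
\item[(H3.2)] The function $f$ is continuous, and it is Lipschitz on $\R^n\times\R\times\R^d$, uniformly in $(t,u,v)$. The functions $\Phi,h,h'$ are continuous, and they are Lipschitz in $x$, uniformly in $t$. Moreover, $h<h'$ and $h(T,\cdot)\le\Phi\le h'(T,\cdot)$.
\end{itemize}

Let $\mathcal U_{t,T}$ and $\mathcal V_{t,T}$ be the sets of progressively measurable processes on $[t,T]$ with values in $U$ and $V$. A pair of such controls and an initial state $x$ determine the solution of the system
\begin{equation}
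\begin{aligned}
&X_s=x+\int_t^sb(r,X_r,u_r,v_r)\,dr+\int_t^s\sigma(r,X_r,u_r,v_r)\,dB_r,\\
&Y_s=\Phi(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r,u_r,v_r)\,dr+\int_s^Td(K^+_r-K^-_r)-\int_s^TZ_r\,dB_r,\\
&h(s,X_s)\le Y_s\le h'(s,X_s),\qquad s\in[t,T].
\end{aligned}
\end{equation}
Here $K^+$ and $K^-$ are continuous and nondecreasing, and they increase only when $Y$ is on the lower and on the upper barrier, respectively. Player II pays the amount $Y_t=Y_t^{t,x;u,v}$ to Player I.

A map from the controls of one player to those of the other is a nonanticipative strategy if any two controls which agree up to a stopping time have images which agree up to that time. With $\mathcal A_{t,T}$ and $\mathcal B_{t,T}$ denoting the strategies of Players I and II, the lower and the upper value functions are
\begin{equation}
W^-(t,x)=\essinf_{\beta\in\mathcal B_{t,T}}\ \esssup_{u\in\mathcal U_{t,T}}Y_t^{t,x;u,\beta(u)},\qquad
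W^+(t,x)=\esssup_{\alpha\in\mathcal A_{t,T}}\ \essinf_{v\in\mathcal V_{t,T}}Y_t^{t,x;\alpha(v),v}.
\end{equation}

The elements $J=(t,x,y,p,M)$ of $\mathcal J=[0,T]\times\R^n\times\R\times\R^n\times\Sy^n$ are called \emph{jets}. We put $a=\frac12\sigma\sigma^T$ and
$$\ell(J,u,v)=\tr\big(a(t,x,u,v)M\big)+b(t,x,u,v)\cdot p+f\big(t,x,y,\sigma^T(t,x,u,v)p,u,v\big),$$
$$H^-(J)=\max_{u\in U}\min_{v\in V}\ell(J,u,v),\qquad H^+(J)=\min_{v\in V}\max_{u\in U}\ell(J,u,v).$$
All that we need to know about the game is contained in the next statement; see Proposition 3.1, Lemma 3.2, Theorems 4.1 and 5.1 and Remark 5.1 of~\cite{BL}.

\begin{lemma}
Under {\rm(H3.1)} and {\rm(H3.2)} the functions $W^\pm$ are deterministic and continuous, and they are Lipschitz in $x$, uniformly in $t$. Among the continuous functions of at most linear growth, $W^\pm$ is the only viscosity solution of
\begin{equation}\label{isaacs}
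\min\Big\{W-h,\ \max\big[-\partial_tW-H^\pm(t,x,W,DW,D^2W),\ W-h'\big]\Big\}=0,\qquad W(T,\cdot)=\Phi.
\end{equation}
\end{lemma}

The game \emph{has a value} if $W^-=W^+$. By the lemma, this is the case under the \emph{Isaacs condition} $H^-=H^+$. We call the game \emph{nondegenerate} if $a$ is everywhere positive definite.

The following notion records which controls are needed to estimate the increments of $H^-$ over a set of jets.

\begin{definition}
Let $U'\subset U$ and $V'\subset V$. A set $\mathcal C\subset\mathcal J$ is governed by $U'\times V'$ if for all $J,J'\in\mathcal C$ there is $(u,v)\in U'\times V'$ such that
\begin{equation}\label{gov}
H^-(J)-H^-(J')\le\ell(J,u,v)-\ell(J',u,v).
\end{equation}
A $\delta$-cell is a closed subset of $\mathcal J$ which is governed by the product of two sets of diameter at most $\delta$.
\end{definition}

\begin{remark}
The whole space $\mathcal J$ is governed by $U\times V$. Indeed, choose $u$ with $H^-(J)=\min_v\ell(J,u,v)$, and then choose $v$ which minimizes $\ell(J',u,\cdot)$. This $v$ is a reply at $J'$ to the action which is optimal at $J$. It need not be close to any action which is optimal at $J$ or at $J'$. The existence of saddle points removes this difficulty.
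\end{remark}

\begin{proposition}
For every $\delta>0$, the set $\{J\in\mathcal J:H^-(J)=H^+(J)\}$ is a finite union of $\delta$-cells. If $U$ is finite, then $\mathcal J$ itself is a finite union of $\delta$-cells.
\end{proposition}

\begin{proof}
Cover $U$ and $V$ by finitely many closed sets $U_i$ and $V_j$ of diameter at most $\delta$. Let $\mathcal C_{ij}$ be the set of jets $J$ for which $\ell(J,\cdot,\cdot)$ has a saddle point $(u,v)$ in $U_i\times V_j$, that is,
$$\ell(J,\tilde u,v)\le\ell(J,u,v)\le\ell(J,u,\tilde v)\quad\mbox{for all }(\tilde u,\tilde v)\in U\times V.$$
Since $\ell$ is continuous and the control spaces are compact, the sets $\mathcal C_{ij}$ are closed, and their union is $\{H^-=H^+\}$. Let $J,J'\in\mathcal C_{ij}$ have the saddle points $(u,v)$ and $(u',v')$ in $U_i\times V_j$. Then
$$H^-(J)=\ell(J,u,v)\le\ell(J,u,v'),\qquad H^-(J')=\ell(J',u',v')\ge\ell(J',u,v').$$
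So \eqref{gov} holds for the pair $(u,v')$, which belongs to $U_i\times V_j$.

Now let $U$ be finite. For $u\in U$, let $\mathcal C_{u,j}$ be the set of $J$ such that
$$H^-(J)=\min_{v\in V}\ell(J,u,v)=\min_{v\in V_j}\ell(J,u,v).$$
These sets are closed and cover $\mathcal J$. For $J,J'\in\mathcal C_{u,j}$, inequality \eqref{gov} holds with this $u$ and with any $v\in V_j$ which minimizes $\ell(J',u,\cdot)$. Thus $\mathcal C_{u,j}$ is governed by $\{u\}\times V_j$.
\end{proof}

\section{\large Classical Solution of Isaacs Equation with Obstacles: Regularity Theorem}

The main result of the paper is the following.

\begin{theorem}
Assume {\rm(H3.1)} and {\rm(H3.2)}. Let $\mathcal O\subset(0,T)\times\R^n$ be an open set such that $h<W^-<h'$ on $\mathcal O$ and $\sigma\sigma^T$ is positive definite on $\mathcal O\times U\times V$. Suppose that one of the following conditions holds:

{\rm(a)} $W^-=W^+$ on $\mathcal O$;

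{\rm(b)} $U$ is finite.

\noindent Then for every $\alpha\in(0,1)$ there is a dense open subset $\mathcal R$ of $\mathcal O$ such that $W^-\in C^{1,2}(\mathcal R)$ and
\begin{equation}
\partial_tW^-+H^-(t,x,W^-,DW^-,D^2W^-)=0\quad\mbox{at every point of }\mathcal R.
\end{equation}
Moreover, $D^2W^-$ is locally H\"older continuous on $\mathcal R$, with exponent $\alpha$ in $x$ and $\alpha/2$ in $t$.
\end{theorem}

Until the end of the proof we replace $t$ by $T-t$ in all functions and sets, without changing their names, and we write $W$ for $W^-$. By Lemma 3.1, $W$ is a viscosity solution in $\mathcal O$ of
\begin{equation}\label{fw}
\partial_tW=H^-(t,x,W,DW,D^2W).
\end{equation}
In case (a) it also solves this equation with $H^+$ in place of $H^-$.

We fix a cylinder $Q$ with $\overline Q\subset\mathcal O$. It is enough to find one nonempty open subset of $Q$ on which $W$ has the stated properties, since the union of these subsets over all $Q$ is open and dense in $\mathcal O$.

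Choose $\lambda$ and $\Lambda$ such that all values of $a$ on $\overline Q\times U\times V$ satisfy \eqref{ell}. As $W$ is Lipschitz in $x$, the gradient of a test function at a point of contact with $W$ is bounded by the Lipschitz constant. Hence, for some $C$,
\begin{equation}\label{pucci}
W\mbox{ and }-W\mbox{ are viscosity subsolutions of }\ \partial_tw=\Pp(D^2w)+C\ \mbox{ in }Q.
\end{equation}
We apply Lemma 2.1(i) to $F(z,p,M)=H^\pm(z,W(z),p,M)$. It gives a set $\mathcal D\subset Q$ of full measure on which $W$ is twice differentiable and
\begin{equation}\label{ae}
\partial_tW(z)=H^-(J(z)),\qquad\mbox{where }J(z):=(z,W(z),DW(z),D^2W(z)).
\end{equation}
In case (a) we may also assume that $\partial_tW(z)=H^+(J(z))$ on $\mathcal D$. So in both cases Proposition 3.1 shows that, for every $\delta>0$, the set $J(\mathcal D)$ is covered by finitely many $\delta$-cells.

The next lemma is the key step. It says that near a suitable point we can subtract from $W$ \emph{any} quadratic polynomial close to its Taylor polynomial, together with a function of time, and obtain a function which satisfies almost linear inequalities.

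\begin{lemma}
Let $\eps\in(0,\lambda]$. There exist a point $z_*\in\mathcal D$, a cylinder $Q'\subset Q$ containing $z_*$, a matrix $a_*$ satisfying \eqref{ell}, and constants $\rho,\theta,C_1>0$ with the following property. Let $(\bar t,\bar x)\in Q'$ and
\begin{equation}\label{near}
|\bar p-DW(z_*)|+|\bar M-D^2W(z_*)|\le\rho.
\end{equation}
Then there is a function $g$ of time, with Lipschitz constant at most $C_1$, such that
\begin{equation}\label{w}
w(t,x)=W(t,x)-\bar p\cdot(x-\bar x)-\tfrac12\bar M(x-\bar x)\cdot(x-\bar x)-g(t)
\end{equation}
and $-w$ are viscosity subsolutions in $Q'$ of
\begin{equation}\label{key}
\partial_tw=G_{a_*,\eps,\theta}(D^2w)+C_1\big(|x-\bar x|+|Dw|\big).
\end{equation}
\end{lemma}

\begin{proof}
$1^{st}$ step: Choice of $z_*$.

By uniform continuity we can shrink $Q$, replace $\mathcal D$ by $\mathcal D\cap Q$, and choose $\delta>0$ so that $|a(z,u,v)-a(z',u',v')|\le\eps$ whenever $z,z'\in Q$, ${\rm dist}(u,u')\le\delta$ and ${\rm dist}(v,v')\le\delta$. Let $\mathcal C_1,\dots,\mathcal C_m$ be $\delta$-cells which cover $J(\mathcal D)$, with $m$ as small as possible. By minimality there is $z_*\in\mathcal D$ such that $J(z_*)$ lies outside the closed set $\mathcal C_2\cup\dots\cup\mathcal C_m$. As $W$ is continuous, there are $\rho>0$ and a cylinder $Q'\subset Q$ containing $z_*$ such that
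\begin{equation}\label{cell}
z\in\mathcal D\cap Q',\quad|DW(z)-DW(z_*)|+|D^2W(z)-D^2W(z_*)|\le2\rho\quad\Longrightarrow\quad J(z)\in\mathcal C_1.
\end{equation}
Let $\mathcal C_1$ be governed by $U'\times V'$, where both factors have diameter at most $\delta$. Pick $(u_*,v_*)\in U'\times V'$ and put $a_*=a(z_*,u_*,v_*)$. Then
\begin{equation}\label{aclose}
|a-a_*|\le\eps\quad\mbox{on }Q\times U'\times V'.
\end{equation}
We put $\theta=\lambda\rho/2$ and $G=G_{a_*,\eps,\theta}$. The constants in the rest of the proof do not depend on $\bar x$, $\bar p$ or $\bar M$.

\medskip
$2^{nd}$ step: An inequality between two points at the same time.

For $z=(t,x)\in\mathcal D\cap Q'$ put
$$E(z)=D^2W(z)-\bar M,\qquad e(z)=|x-\bar x|+|DW(z)-\bar p|.$$
We claim that, for all $z=(t,x)$ and $z'=(t,x')$ in $\mathcal D\cap Q'$,
\begin{equation}\label{two}
\partial_tW(z)-\partial_tW(z')\le G(E(z))+G(-E(z'))+C_2\big(e(z)+e(z')\big).
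\end{equation}
Let $(u,v)$ be a pair for which \eqref{gov} holds with $J=J(z)$ and $J'=J(z')$. We use \eqref{ae}, the Lipschitz continuity in $x$ of the coefficients and of $W$, and the boundedness of $DW$ and $\bar M$. They give
\begin{equation}\label{two1}
\partial_tW(z)-\partial_tW(z')\le\tr\big(a(z,u,v)E(z)\big)-\tr\big(a(z',u,v)E(z')\big)+C\big(e(z)+e(z')\big).
\end{equation}

Suppose first that $|E|+|DW-\bar p|\le\rho$ at both points. By \eqref{near} and \eqref{cell}, both jets belong to $\mathcal C_1$, so we can take $(u,v)\in U'\times V'$. By \eqref{aclose}, the two trace terms in \eqref{two1} are then together at most
$$\tr(a_*E(z))+\eps|E(z)|-\tr(a_*E(z'))+\eps|E(z')|\le G(E(z))+G(-E(z')).$$

In the remaining case, $|E(z)|+|E(z')|\ge\rho-e(z)-e(z')$. We take $(u,v)$ as in Remark 3.1. By \eqref{slack}, the two trace terms are together at most
\begin{align*}
&\Pp(E(z))+\Pp(-E(z'))-\lambda\big(|E(z)|+|E(z')|\big)\\
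&\qquad\le\big(\Pp(E(z))-\theta\big)+\big(\Pp(-E(z'))-\theta\big)+\lambda\big(e(z)+e(z')\big).
\end{align*}
In both cases \eqref{two} follows from the definition \eqref{G} of $G$.

\medskip
$3^{rd}$ step: Construction of $g$.

On $\mathcal D\cap Q'$ we define the measurable functions
$$\underline\gamma=\partial_tW-G(E)-C_2e,\qquad\overline\gamma=\partial_tW+G(-E)+C_2e.$$
Inequality \eqref{two} states that $\underline\gamma(t,x)\le\overline\gamma(t,x')$. From \eqref{ae} we have $-\Pp(-E)-C\le\partial_tW\le\Pp(E)+C$. Since $G\ge\Pp-\theta$, it follows that $\underline\gamma\le C_3$ and $\overline\gamma\ge-C_3$ for some $C_3>0$. Put
$$\gamma(t)=\max\big\{-C_3,\ \esssup_x\underline\gamma(t,x)\big\}.$$
By Fubini's theorem $\gamma$ is measurable, $|\gamma|\le C_3$, and $\underline\gamma(t,x)\le\gamma(t)\le\overline\gamma(t,x)$ almost everywhere in $Q'$.

Let $g$ be a primitive of $\gamma$, and define $w$ by \eqref{w}. Almost everywhere in $Q'$, the function $w$ is twice differentiable, $D^2w=E$, and
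$$\partial_tw\le G(D^2w)+C_2e,\qquad\partial_t(-w)\le G(-D^2w)+C_2e,\qquad e\le(1+|\bar M|)|x-\bar x|+|Dw|.$$
Moreover, $w$ has property \eqref{pucci} in $Q'$, with a larger constant. This is clear when $g$ is replaced by a smooth function whose derivative is bounded by $C_3$, and it follows for $g$ by uniform approximation. We can therefore apply Lemma 2.2 to $w$ and to $-w$. This gives the assertion for a sufficiently large $C_1\ge C_3$.
\end{proof}

\noindent{\bf Proof of Theorem 4.1.} Let $\eps,\kappa,C_0$ be given by Lemma 2.3, and apply Lemma 4.1 with this $\eps$. Write $z_*=(t_*,x_*)$, $p_*=DW(z_*)$ and $M_*=D^2W(z_*)$. We choose first $\mu_0\in(0,1]$ and then $r_0\in(0,1]$ such that
\begin{equation}\label{const}
\mu_0\le\eps\theta,\qquad\frac{C_0\mu_0}{1-\kappa^\alpha}\le\frac\rho2,\qquad C_1r_0\le\eps\mu_0,\qquad|M_*|r_0\le\frac\rho2.
\end{equation}
We take $r_0$ so small that, in addition, $\overline{Q_{2r_0}(z_*)}\subset Q'$ and the remainder in the expansion \eqref{taylor} of $W$ at $z_*$ is at most $\mu_0r_0^2/2$ in absolute value on this set. We shall prove that $W$ has the required properties on $Q_{r_0}(z_*)$.

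Fix $\bar z=(\bar t,\bar x)\in Q_{r_0}(z_*)$, and put $r_k=\kappa^kr_0$ and $\mu_k=\kappa^{k\alpha}\mu_0$. We construct by induction polynomials
$$P_k(x)=p_k\cdot(x-\bar x)+\tfrac12M_k(x-\bar x)\cdot(x-\bar x)$$
such that
\begin{gather}
\osc_{\B_{r_k}(\bar x)}\big(W(t,\cdot)-P_k\big)\le\mu_kr_k^2\quad\mbox{for all }t\in[\bar t-r_k^2,\bar t\,],\label{ind1}\\
r_k^{-1}|p_{k+1}-p_k|+|M_{k+1}-M_k|\le C_0\mu_k.\label{ind2}
\end{gather}
For $k=0$ we take $p_0=p_*+M_*(\bar x-x_*)$ and $M_0=M_*$. Then \eqref{ind1} holds by the choice of $r_0$.

Suppose that $P_0,\dots,P_k$ have been found. By \eqref{const} and \eqref{ind2}, the pair $(p_k,M_k)$ satisfies \eqref{near}. Let $w=W-P_k-g$ be the function provided by Lemma 4.1, and put
$$w_k(t,x)=\frac{w(\bar t+r_k^2t,\bar x+r_kx)}{\mu_kr_k^2},\qquad(t,x)\in\overline{Q_1}.$$
By \eqref{ind1}, $\osc_{\B_1}w_k(t,\cdot)\le1$. By \eqref{key}, $w_k$ and $-w_k$ are subsolutions in $Q_1$ of
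$$\partial_tw_k=G_{a_*,\eps,\theta/\mu_k}(D^2w_k)+C_1\frac{r_k}{\mu_k}+C_1r_k|Dw_k|.$$
Since $\alpha<1$, \eqref{const} gives $\theta/\mu_k\ge1/\eps$ and $C_1r_k\le C_1r_k/\mu_k\le\eps$. Hence Lemma 2.3 applies to $w_k$. If $(p,M)$ is the pair which it provides, then $p_{k+1}=p_k+\mu_kr_kp$ and $M_{k+1}=M_k+\mu_kM$ satisfy \eqref{ind2}, and \eqref{ind1} holds for $k+1$. The lemma also gives $\osc_{Q_1}w_k\le C_0$. Together with the Lipschitz bound for $g$, this yields
\begin{equation}\label{tlip}
|W(t,\bar x)-W(\bar t,\bar x)|\le(C_0+C_1)r_k^2\quad\mbox{for }t\in[\bar t-r_k^2,\bar t\,].
\end{equation}

By \eqref{ind2}, $(p_k,M_k)$ converges to a pair $(p(\bar z),M(\bar z))$. The corresponding polynomial $P_{\bar z}$ satisfies $|P_{\bar z}-P_k|\le C\mu_kr_k^2$ on $\B_{r_k}(\bar x)$. Consequently, with $C$ independent of $\bar z$,
\begin{equation}\label{camp}
\osc_{\B_r(\bar x)}\big(W(t,\cdot)-P_{\bar z}\big)\le Cr^{2+\alpha}\quad\mbox{for }0<r\le r_0,\ t\in[\bar t-r^2,\bar t\,].
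\end{equation}

Let $z=(t,x)$ and $z'=(t',x')$ be points of $Q_{r_0}(z_*)$ with $t'\le t$ and $0<s:=|x-x'|+|t-t'|^{1/2}\le r_0/2$. We use \eqref{camp} at time $t'$, once for $z$ with radius $2s$ and once for $z'$ with radius $s$. It shows that the quadratic polynomial $P_z-P_{z'}$ has oscillation at most $Cs^{2+\alpha}$ on $\B_s(x')$. Therefore
$$|M(z)-M(z')|\le Cs^\alpha,\qquad|p(z')-p(z)-M(z)(x'-x)|\le Cs^{1+\alpha}.$$
These estimates and \eqref{camp} show that the classical derivatives $DW=p$ and $D^2W=M$ exist and are continuous on $Q_{r_0}(z_*)$, and that $D^2W$ has the stated H\"older continuity.

Finally, by \eqref{tlip}, $W$ is Lipschitz in $t$ on $Q_{r_0}(z_*)$. By \eqref{ae}, its time derivative agrees almost everywhere with $H^-(t,x,W,DW,D^2W)$, which we now know to be continuous. So $\partial_tW$ exists everywhere on this cylinder and equals that function. \hfill$\Box$

\begin{corollary}
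Assume {\rm(H3.1)} and {\rm(H3.2)}. Suppose that the game is nondegenerate and has a value $W$, and that $h$ and $h'$ are of class $C^{1,2}$. Then $W$ is a $C^{1,2}$ solution of both equations \eqref{isaacs} on a dense open subset of $(0,T)\times\R^n$.
\end{corollary}

\begin{proof}
Apply Theorem 4.1 to $\mathcal O=\{0<t<T,\ h<W<h'\}$, and add to $\mathcal R$ the interiors of the closed sets $\{W=h\}$ and $\{W=h'\}$. The resulting open set is dense, because the boundary of a closed set is nowhere dense. On this set $W$ is a $C^{1,2}$ viscosity solution, and hence a classical one.
\end{proof}

\begin{remark}
{\rm(1)} The proof uses only that $W$ is continuous, locally Lipschitz in $x$, and a viscosity solution in $\mathcal O$ of \eqref{fw} and, in case {\rm(a)}, of the equation with $H^+$. It thus applies to every such solution, and in particular to solutions of stationary equations. For instance, it covers the equations
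$$\max_{u\in U}\tr(a_uD^2w)+\min_{v\in V}\tr(a'_vD^2w)=0\qquad\mbox{and}\qquad\max_{i\le k}\min_{j\le l}\tr(a_{ij}D^2w)=0$$
for arbitrary compact, respectively finite, families of positive definite matrices.

{\rm(2)} Nondegeneracy cannot be omitted. If $b,\sigma,f$ vanish and the barriers are constant, the value is $\Phi$, which can be any Lipschitz function between them.
\end{remark}

\section{\large Classical Solution of Isaacs Equation with Obstacles: Sharpness of the Theorem}

In this section $n=d=12$. The \emph{singular set} of a function of $x$ is the complement of the largest open set on which it is $C^2$. In both examples $b=0$, the coefficient $\sigma$ depends only on the controls, and the barriers are constants which the lower value does not reach. The first example shows that Theorem 4.1 fails if neither (a) nor (b) is assumed.

\begin{theorem}
There is a nondegenerate game in $\R^{12}$, satisfying {\rm(H3.1)} and {\rm(H3.2)}, such that $h<W^-<h'$ and, for every $t\in[0,T]$, the singular set of $W^-(t,\cdot)$ is all of $\R^{12}$.
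\end{theorem}

\begin{corollary}
There are a uniformly elliptic $F:\Sy^{17}\to\R$ and a viscosity solution $w\in C^{1,1}_{\rm loc}(\R^{17})$ of $F(D^2w)=0$ whose singular set is all of $\R^{17}$.
\end{corollary}

The second example shows that the set $\mathcal R$ of Theorem 4.1 need not have full measure.

\begin{theorem}
For every closed nowhere dense set $\mathcal K\subset\R^{12}$ there is a nondegenerate game, satisfying {\rm(H3.1)}, {\rm(H3.2)} and the Isaacs condition, whose value $W$ has the following properties: $h<W<h'$, and for every $t\in[0,T]$ the singular set of $W(t,\cdot)$ contains $\mathcal K$.
\end{theorem}

Both constructions use the function of Nadirashvili and Vl\u{a}du\c{t}. We identify $\R^4$ with the quaternions. For $\xi\in\R^4$ and $\eta=(\eta_1,\eta_2)\in\R^8$ we put $\Gamma(\xi)\eta=(\xi\eta_2,\bar\xi\eta_1)$. For $x=(\xi,\eta)\in\R^{12}$ we define
\begin{equation}\label{NV}
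P(x)=\Gamma(\xi)\eta\cdot\eta,\qquad\Psi(x)=\frac{P(x)}{|x|},\qquad N(x)=|x|\,D^2\Psi(x),
\end{equation}
with $\Psi(0)=0$ and $N(0)=0$. The function $\Psi$ is odd, positively homogeneous of degree two, and smooth away from the origin. Hence it is locally $C^{1,1}$, the map $N$ is Lipschitz, and $N(sx)=sN(x)$ for all real $s$.

\begin{lemma}
There is $c_0>0$ such that, for all $x,x'\in\R^{12}$, the largest eigenvalue of $N(x)-N(x')$ is at least $c_0|x-x'|$ and the smallest is at most $-c_0|x-x'|$.
\end{lemma}

This is a form of the estimates of~\cite{NV1},~\cite{NV2}; a short proof is included in Section 6.2. Since $N$ is Lipschitz, the lemma allows us to fix $\Lambda=1$ and a small $\lambda\in(0,1)$ such that
\begin{equation}\label{cone}
\Pm\big(N(x)-N(x')\big)\le0\quad\mbox{for all }x,x'\in\R^{12}.
\end{equation}
We shall also use that $\Pm(M+E)\le\Pm(M)+4|E|$.

Let $\T=\R^{12}/\mathbb Z^{12}$, with its distance ${\rm d}$. Functions on $\T$ are identified with periodic functions on $\R^{12}$, and $\|\cdot\|$ denotes the norm of $W^{2,\infty}$. For $K\ge0$ and a finite set $\Sigma\subset\T$, let $\mathcal G(K,\Sigma)$ be the class of functions $\Phi\in C^{1,1}(\T)$ which are smooth outside $\Sigma$ and satisfy
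\begin{equation}\label{adm}
\Pm\big(D^2\Phi(x)-D^2\Phi(x')\big)\le K\,{\rm d}(x,x')\quad\mbox{for all }x,x'\notin\Sigma.
\end{equation}
Condition \eqref{adm} is not stable under sums, so we cannot simply add translates of $\Psi$. We first make $\Phi$ quadratic on a small ball. If this is done slowly on a logarithmic scale, the new Hessian is almost a reparametrization of the old one, and \eqref{adm} is almost preserved.

\begin{lemma}
Let $\Phi\in\mathcal G(K,\Sigma)$, $x_0\notin\Sigma$ and $\tau>0$. There is $\widehat\Phi\in\mathcal G(K+\tau,\Sigma\cup\{x_0\})$ with $\|\widehat\Phi-\Phi\|\le\tau$ which, near $x_0$, is the sum of a polynomial of degree at most two and $\eps\Psi(\cdot-x_0)$, for some $\eps>0$.
\end{lemma}

\begin{proof}
We may assume that $x_0=0$. Fix $r_1<1/4$ such that $\overline{\B_{r_1}}$ does not meet $\Sigma$.

\medskip
$1^{st}$ step: Flattening.

Let $q$ be the second order Taylor polynomial of $\Phi$ at $0$, and let $R=\Phi-q$. On $\B_{r_1}$ we have $|D^kR(x)|\le C|x|^{3-k}$ for $0\le k\le3$, and $|D^4R|\le C$. Let $\phi_0:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. For $0<r<r_1$ and $m\ge1$ put
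$$\phi(x)=\phi_0\Big(\frac1m\log\frac{|x|}r\Big),\qquad\rho=\frac12re^{-2m}.$$
Then $\phi=0$ on $\B_{2\rho}$, $\phi=1$ near $\partial\B_r$, and $|x|^k|D^k\phi(x)|\le C/m$ for $k=1,2,3$. In this step $C$ does not depend on $r$ or $m$. On $\B_r$ we define
$$\widetilde\Phi=q+\phi R,\qquad\pi(x)=\phi(x)x,$$
and outside $\B_r$ we put $\widetilde\Phi=\Phi$ and $\pi(x)=x$. Then $\|\widetilde\Phi-\Phi\|\le Cr$. The map $\pi$ sends $\T\setminus\Sigma$ into itself, and its Lipschitz constant is at most $1+C/m$.

On $\B_r$ we have $D^2\widetilde\Phi=(D^2\Phi)\circ\pi+E_1+E_2$, where
$$E_1=D\phi\otimes DR+DR\otimes D\phi+R\,D^2\phi,\qquad E_2(x)=\phi(x)D^2R(x)-D^2R(\pi(x)).$$
The bounds on $\phi$ and $R$ give $|DE_1|\le C/m$. Furthermore,
$$\partial_iE_2(x)=\phi(x)\big[(\partial_iD^2R)(x)-(\partial_iD^2R)(\pi(x))\big]+\partial_i\phi(x)\Big[D^2R(x)-\sum_jx_j(\partial_jD^2R)(\pi(x))\Big],$$
so that $|DE_2|\le C(r+1/m)$. Both $E_1$ and $E_2$ vanish near $\partial\B_r$. Extending them by zero, we obtain
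$$D^2\widetilde\Phi=(D^2\Phi)\circ\pi+E\quad\mbox{on }\T\setminus\Sigma,$$
where $E$ has Lipschitz constant at most $C(r+1/m)$ on $\T$. We now apply \eqref{adm} at the points $\pi(x)$ and $\pi(x')$. It shows that $\widetilde\Phi$ satisfies \eqref{adm} with the constant $K(1+C/m)+C(r+1/m)$. We fix $r$ small and $m$ large, so that
$$\widetilde\Phi\in\mathcal G(K+\tau/2,\Sigma),\qquad\|\widetilde\Phi-\Phi\|\le\tau/2,\qquad\widetilde\Phi=q\ \mbox{ on }\B_{2\rho}.$$

\medskip
$2^{nd}$ step: Insertion of the singularity.

Let $\chi$ be smooth, with compact support in $\B_\rho$ and equal to $1$ near $0$. Put $\widehat\Phi=\widetilde\Phi+\eps\chi\Psi$. For $x\in\B_{2\rho}\setminus\{0\}$,
$$D^2(\eps\chi\Psi)(x)=N\Big(\eps\chi(x)\frac x{|x|}\Big)+\eps E_3(x).$$
Here $E_3$ is smooth, because each of its terms contains a derivative of $\chi$. Let $x,x'\notin\Sigma\cup\{0\}$, and let $C'$ denote constants which do not depend on $\eps$. There are three cases.

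If both points lie in $\B_{2\rho}$, where $D^2\widetilde\Phi$ is constant, then \eqref{cone} gives $\Pm(D^2\widehat\Phi(x)-D^2\widehat\Phi(x'))\le C'\eps\,{\rm d}(x,x')$. If both lie outside $\B_\rho$, the Hessians of $\widehat\Phi$ and $\widetilde\Phi$ agree at these points. In the remaining case ${\rm d}(x,x')\ge\rho$. Since $D^2(\chi\Psi)$ is bounded, we then have
$$\Pm\big(D^2\widehat\Phi(x)-D^2\widehat\Phi(x')\big)\le\Big(K+\frac\tau2\Big){\rm d}(x,x')+C'\eps\le\Big(K+\frac\tau2+\frac{C'\eps}\rho\Big){\rm d}(x,x').$$
So $\widehat\Phi$ has all the required properties when $\eps$ is small enough.
\end{proof}

\noindent{\bf Proof of Theorem 5.1.} Let $(x_k)_{k\ge1}$ be a dense sequence of distinct points of $\T$, and let $\Phi_0=0\in\mathcal G(0,\emptyset)$. We obtain $\Phi_k$ and $\eps_k>0$ by applying Lemma 5.2 to $\Phi_{k-1}$ at the point $x_k$, with
$$\tau_k=2^{-k}\min\{1,c_0\eps_1,\dots,c_0\eps_{k-1}\}.$$
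The functions $\Phi_k$ converge in $W^{2,\infty}$ to some $\Phi\in C^{1,1}(\T)$, and $\|\Phi-\Phi_k\|\le c_0\eps_k/2$ for $k\ge1$. By Lemma 5.1, $|N(e)-N(-e)|\ge2c_0$ for unit vectors $e$. So the essential oscillation of $D^2\Phi_k$ on every neighborhood of $x_k$ is at least $2c_0\eps_k$, and that of $D^2\Phi$ is at least $c_0\eps_k$. Thus the singular set of $\Phi$ contains every $x_k$. Being closed, it is the whole space.

Since $\sum_k\tau_k\le1$, there is a set $\mathcal D\subset\T$ of full measure on which $\Phi$ is twice differentiable, with bounded Hessian, and
\begin{equation}\label{lim}
\Pm\big(D^2\Phi(x)-D^2\Phi(x')\big)\le{\rm d}(x,x'),\qquad x,x'\in\mathcal D.
\end{equation}
Let $U$ be the closure of $\{(x',D^2\Phi(x')):x'\in\mathcal D\}$ in $\T\times\Sy^{12}$, and let $V=\{v\in\Sy^{12}:\lambda I\le v\le I\}$. Both sets are compact. For $u=(x',M')\in U$ and $v\in V$ we put
$$b=0,\qquad\sigma(u,v)=(2v)^{1/2},\qquad f(x,u,v)=-\tr(vM')-{\rm d}(x,x').$$
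The terminal payoff is $\Phi$, and the barriers are $h=\min\Phi-1$ and $h'=\max\Phi+1$. This game is nondegenerate and satisfies (H3.1) and (H3.2). Its lower Hamiltonian is
\begin{equation}\label{Hex}
H^-(x,M)=\max_{(x',M')\in U}\big\{\Pm(M-M')-{\rm d}(x,x')\big\}.
\end{equation}
For $x\in\mathcal D$, inequality \eqref{lim} gives $H^-(x,D^2\Phi(x))\le0$, and the choice $(x',M')=(x,D^2\Phi(x))$ gives equality. By Remark 2.1, $\Phi$ is a viscosity solution of $H^-(x,D^2\Phi)=0$. It is therefore a time-independent solution of \eqref{isaacs} with $H^-$, and Lemma 3.1 yields $W^-(t,\cdot)=\Phi$ for all $t$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Corollary 5.1.} The trace-free matrices in $\Sy^5$ form a space of dimension $14$. So there is a linear isometry $L:\R^{12}\to\Sy^5$ with $\tr(Lx)=0$ for all $x$. Let $L^*$ be its adjoint. For $M\in\Sy^{17}$, with diagonal blocks $M_{11}\in\Sy^{12}$ and $M_{22}\in\Sy^5$, and for $(x,y)\in\R^{12}\times\R^5$, we put
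$$F(M)=H^-(L^*M_{22},M_{11})+2\tr M_{22},\qquad w(x,y)=\Phi(x)+\tfrac12(Lx)y\cdot y.$$
Here $\Phi$ and $H^-$ are those of the preceding proof. By \eqref{Hex}, $H^-$ has Lipschitz constant at most $1$ in $x$. If $E\ge0$, then $|L^*E_{22}|\le\tr E_{22}$, and hence
$$\lambda\tr E\le F(M+E)-F(M)\le3\tr E.$$
So $F$ is uniformly elliptic. The diagonal blocks of $D^2w(x,y)$ are $D^2\Phi(x)$ and $Lx$. Therefore $F(D^2w)=H^-(x,D^2\Phi(x))=0$ almost everywhere, and $w$ is a viscosity solution by Remark 2.1. Finally, $w$ differs from $\Phi(x)$ by a polynomial, so it is $C^2$ on no open set. \hfill$\Box$

\begin{remark}
By Theorem 4.1 and Lemma 3.1, the function \eqref{Hex} is not the Hamiltonian of any nondegenerate game which satisfies {\rm(H3.1)}, {\rm(H3.2)} and the Isaacs condition, whatever compact control spaces are used. Thus the Isaacs condition restricts the class of equations itself, and not only the way in which they are written.
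\end{remark}

For Theorem 5.2 we need a game which satisfies the Isaacs condition and whose Hamiltonian vanishes on the range of $N$. It is obtained from the next lemma, which is proved in Section 6.3. We denote by $S$ the unit sphere of $\R^{12}$.

\begin{lemma}
There is a continuous map $A$ from $S\times S$ to the positive definite matrices such that
$$\tr\big(A(x,x')N(x)\big)=\tr\big(A(x,x')N(x')\big)=0\quad\mbox{for all }x,x'\in S.$$
\end{lemma}

\noindent{\bf Proof of Theorem 5.2.} Let $U=V$ be the space of probability measures on $S$ with the weak topology. It is compact and metrizable. Put
$$a(u,v)=\iint A(x,x')\,u(dx)\,v(dx'),\qquad\sigma=(2a)^{1/2},\qquad b=0.$$
The map $a$ is continuous, and its values are positive definite. By the minimax theorem,
$$F(M):=\max_{u\in U}\min_{v\in V}\tr\big(a(u,v)M\big)=\min_{v\in V}\max_{u\in U}\tr\big(a(u,v)M\big).$$
The function $F$ is Lipschitz, nondecreasing and positively homogeneous of degree one. If $x\in S$ and $M=N(x)$, either player can make the payoff zero by choosing the Dirac mass at $x$. Hence $F(D^2\Psi)=0$ away from the origin.

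We may assume that $\mathcal K\ne\emptyset$. Enumerate the balls with rational centers and radii which meet $\mathcal K$. Inside the $k$-th of them we choose a closed ball $\overline{\B_{r_k}(x_k)}$ which is disjoint from $\mathcal K$ and from the closed balls chosen before. This is possible because those earlier balls do not meet $\mathcal K$ and $\mathcal K$ is nowhere dense. Then $\mathcal K$ is contained in the closure of $\{x_k:k\ge1\}$.

Let $\chi_k$ be smooth, with compact support in $\B_{r_k}(x_k)$ and equal to $1$ near $x_k$. Put $\Psi_k=\chi_k\Psi(\cdot-x_k)$. The function $f_k=F(D^2\Psi_k)$, with $f_k(x_k)=0$, vanishes near $x_k$ and outside $\B_{r_k}(x_k)$, and so it is Lipschitz. Choose $\eps_k>0$ so small that the series
$$\Phi=\sum_k\eps_k\Psi_k,\qquad f=-\sum_k\eps_kf_k$$
converge in $W^{2,\infty}(\R^{12})$ and in $W^{1,\infty}(\R^{12})$, respectively. The supports are disjoint and $F$ is homogeneous, so $F(D^2\Phi)+f=0$ almost everywhere.

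Take $f=f(x)$ as the running payoff, $\Phi$ as the terminal payoff, and $h=\inf\Phi-1$, $h'=\sup\Phi+1$. Then $H^-=H^+=F(M)+f(x)$. By Remark 2.1 and Lemma 3.1, the value of the game is $W(t,\cdot)=\Phi$. Near $x_k$ this function equals $\eps_k\Psi(\cdot-x_k)$. Hence its singular set, which is closed, contains every $x_k$ and therefore contains $\mathcal K$. \hfill$\Box$

\section{\large Appendix}

\noindent{\bf 6.1 The proof of Lemma 2.3}\vskip0.2cm

We first bound the oscillation in time by a barrier argument, as in Jin and Silvestre~\cite{JS}. We may assume that $w(-1,0)=0$. For $\tau>0$ and $c=4n\Lambda+6$ put
$$\psi(t,x)=1+2|x|^2+c(t+1)+\frac\tau{|t|}.$$
The function $w-\psi$ attains its maximum over $[-1,0)\times\overline{\B_1}$. It does not do so at a point with $|x|=1$, since there $(w-\psi)(t,0)\ge(w-\psi)(t,x)+1$. Nor does it do so in $Q_1$, by \eqref{flat}, \eqref{slack} and the inequality
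$$\partial_t\psi\ge c>\Pp(D^2\psi)+1+|D\psi|.$$
So the maximum is attained at $t=-1$, where $w\le1\le\psi$. Letting $\tau\to0$, and arguing in the same way for $-w$, we get $|w|\le c+3$ on $\overline{Q_1}$.

Next let $\bar w\in C(\overline{Q_{3/4}})$ be a viscosity solution of $\partial_t\bar w=\tr(\bar aD^2\bar w)$, where $\bar a$ is a constant matrix satisfying \eqref{ell}, and let $|\bar w|\le c+3$. Put $p=D\bar w(0,0)$ and $M=D^2\bar w(0,0)$. The interior estimates for the heat equation give a constant $C=C(n,\lambda,\Lambda)$ such that $|p|+|M|\le C$ and
$$\big|\bar w(t,x)-\bar w(t,0)-p\cdot x-\tfrac12Mx\cdot x\big|\le C\big(|x|^3+|t||x|\big)\quad\mbox{on }\overline{Q_{1/2}}.$$
We put $C_0=\max\{C,2c+6\}$ and fix $\kappa\in(0,\frac12)$ such that $4C\kappa^3\le\frac12\kappa^{2+\alpha}$.

Suppose that, with these constants, the assertion fails for sequences $\eps_k\to0$, $a_k$ and $w_k$, where $w_k(-1,0)=0$. By the first paragraph and Lemma 2.1(iii), we can pass to a subsequence along which $a_k\to\bar a$ and $w_k\to\bar w$ uniformly on $\overline{Q_{3/4}}$. The operators $G_{a_k,\eps_k,1/\eps_k}$ converge locally uniformly to $M\mapsto\tr(\bar aM)$. By stability, $\bar w$ and $-\bar w$ are subsolutions of the limiting linear equation, so $\bar w$ is as in the second paragraph. With the corresponding $p$ and $M$,
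$$\osc_{x\in\B_\kappa}\big(w_k(t,x)-p\cdot x-\tfrac12Mx\cdot x\big)\le\tfrac12\kappa^{2+\alpha}+2\max_{\overline{Q_{3/4}}}|w_k-\bar w|,\qquad t\in[-\kappa^2,0].$$
For large $k$ this contradicts the choice of $w_k$. \hfill$\Box$

\vskip0.3cm\noindent{\bf 6.2 The proof of Lemma 5.1}\vskip0.2cm

The matrices $\Gamma(\xi)$ are symmetric, trace-free and linear in $\xi$, and $\Gamma(\xi)^2=|\xi|^2I$. By polarization, $\Gamma(\xi)$ and $\Gamma(\zeta)$ anticommute when $\zeta\perp\xi$, so that
\begin{equation}\label{cliff}
\Gamma(\zeta)\Gamma(\xi)\Gamma(\zeta)=-|\zeta|^2\Gamma(\xi)\quad\mbox{if }\zeta\perp\xi.
\end{equation}
For $e\in S$ let $\mu(e)$ be the third largest eigenvalue of $D^2P(e)$, counted with multiplicity. Let $g(x)=P(x)/|x|^2$, with $g(0)=0$.

\medskip
$1^{st}$ step: We have $\mu(e)\ge2/\sqrt3$, with strict inequality if $P(e)\le0$.

For $e=(\xi,\eta)$ and $y=(\xi',\eta')$,
$$D^2P(e)y\cdot y=2\,\Gamma(\xi)\eta'\cdot\eta'+4\,\Gamma(\xi')\eta\cdot\eta'.$$
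Suppose that $|\xi|>1/\sqrt3$. On the four-dimensional space $\{\xi'=0,\ \Gamma(\xi)\eta'=|\xi|\eta'\}$ the form equals $2|\xi||y|^2$, and so $\mu(e)>2/\sqrt3$.

Suppose now that $|\xi|\le1/\sqrt3$, so that $|\eta|^2\ge2/3$. Put $\hat\eta=\eta/|\eta|$ and $c=\Gamma(\xi)\hat\eta\cdot\hat\eta\le1/\sqrt3$. For fixed numbers with $s_1^2+s_2^2=1$, the vectors
$$y=\big(s_1\zeta,\ s_2\Gamma(\zeta)\hat\eta\big),\qquad\zeta\in\R^4,\ \zeta\perp\xi,$$
form a space of dimension at least three, and $|y|=|\zeta|$. By \eqref{cliff}, the form equals $(4s_1s_2|\eta|-2cs_2^2)|y|^2$ on this space. The best choice of $(s_1,s_2)$ gives
$$\mu(e)\ge-c+\sqrt{c^2+4|\eta|^2}\ge-c+\sqrt{c^2+8/3}.$$
The last expression is strictly decreasing in $c$ and equals $2/\sqrt3$ at $c=1/\sqrt3$. Since $P(e)\le0$ implies $c\le0$, the claim follows.

\medskip
$2^{nd}$ step: For $x,e\in S$ we have $Dg(x)\cdot e\le2/\sqrt3$, and equality implies $P(e)\le0$.

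Let $x=(\xi,\eta)\in S$. Then $DP(x)=(\omega,2\Gamma(\xi)\eta)$, where $\omega\in\R^4$ is defined by $\omega\cdot\zeta=\Gamma(\zeta)\eta\cdot\eta$ for all $\zeta$. In particular, $|\omega|\le|\eta|^2$ and $\omega\cdot\xi=P(x)$. From $Dg(x)=DP(x)-2P(x)x$ and $DP(x)\cdot x=3P(x)$ we get
$$|Dg(x)|^2=|DP(x)|^2-8P(x)^2\le|\eta|^4+4|\eta|^2(1-|\eta|^2)-8P(x)^2\le\frac43-8P(x)^2.$$
This proves the inequality. If equality holds, then $P(x)=0$ and $e$ is a positive multiple of $DP(x)$. In that case $\omega\perp\xi$, and \eqref{cliff} gives
$$P(DP(x))=4\,\Gamma(\xi)\Gamma(\omega)\Gamma(\xi)\eta\cdot\eta=-4|\xi|^2|\omega|^2\le0.$$

\medskip
$3^{rd}$ step: Conclusion.

By the first two steps, the continuous function $\mu(e)-Dg(x)\cdot e$ is positive on $S\times S$. Let $c_0>0$ be its minimum. Take $x\ne x'$ in $\R^{12}$ and put $e=(x-x')/|x-x'|$. The function $g$ is Lipschitz, and $Dg$ is homogeneous of degree zero. Integration along the segment from $x'$ to $x$ therefore gives
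$$g(x)-g(x')\le(\mu(e)-c_0)|x-x'|.$$
By differentiating \eqref{NV} we find that $N(x)y\cdot y=D^2P(x)y\cdot y-g(x)|y|^2$ whenever $y\perp x$. There is a three-dimensional space on which $D^2P(e)y\cdot y\ge\mu(e)|y|^2$, and it contains a unit vector $y$ orthogonal to both $x$ and $x'$. Since $D^2P$ is linear,
$$\big(N(x)-N(x')\big)y\cdot y=|x-x'|\,D^2P(e)y\cdot y-\big(g(x)-g(x')\big)\ge c_0|x-x'|.$$
This is the bound for the largest eigenvalue. Exchanging $x$ and $x'$ gives the bound for the smallest. \hfill$\Box$

\vskip0.3cm\noindent{\bf 6.3 The proof of Lemma 5.3}\vskip0.2cm

For $x,x'\in S$ we define a subspace of $\Sy^{12}$ by
$$\mathcal E(x,x')=\left\{\begin{array}{ll}{\rm span}\{N(x),N(x')\}&\mbox{if }x'\ne\pm x,\\[2pt] \{DN(x)e:\ e\in\R^{12}\}&\mbox{if }x'=\pm x.\end{array}\right.$$
As $DN(x)x=N(x)$, this subspace always contains $N(x)$ and $N(x')$. In the first case its elements have the form $N(y)-N(y')$ with $y\in\R x$ and $y'\in\R x'$. In the second case Lemma 5.1 shows, by passing to the limit in difference quotients, that $DN(x)e$ has an eigenvalue which is at most $-c_0|e|$. So in both cases $\mathcal E(x,x')$ contains no nonzero positive semidefinite matrix. By the separation theorem, the convex set
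$$\mathcal M(x,x')=\{A\in\Sy^{12}:\ A\mbox{ is positive definite and orthogonal to }\mathcal E(x,x')\}$$
is nonempty.

We check that $\mathcal E$ has a closed graph. Let $(x_k,x_k')\to(x,x')$, $M_k\in\mathcal E(x_k,x_k')$ and $M_k\to M$. We pass to subsequences without further mention. If $x_k'=\pm x_k$ for all $k$, then $x'=\pm x$ and $M_k=DN(x_k)e_k$ with $|e_k|\le|M_k|/c_0$, so $M\in\mathcal E(x,x')$. Otherwise $M_k=N(y_k)-N(y_k')$ with $y_k\in\R x_k$ and $y_k'\in\R x_k'$, and $y_k-y_k'$ is bounded by Lemma 5.1. If $(y_k)$ is bounded, then $M$ lies in the span of $N(x)$ and $N(x')$. If $|y_k|\to\infty$, then $x'=\pm x$, and the directions of the points of the segments $[y_k',y_k]$ converge uniformly to $x$ or to $-x$. Since $DN(sy)=DN(y)$ for all $s\ne0$, we get $M=DN(x)\lim(y_k-y_k')\in\mathcal E(x,x')$.

Now let $A\in\mathcal M(x,x')$ and $(x_k,x_k')\to(x,x')$, and let $M_k$ be the orthogonal projection of $A$ on $\mathcal E(x_k,x_k')$. Every limit point $M$ of the bounded sequence $(M_k)$ lies in $\mathcal E(x,x')$. From $|M_k|^2=\tr(AM_k)$ we get $|M|^2=\tr(AM)=0$. Hence $A-M_k\to A$, and $A-M_k\in\mathcal M(x_k,x_k')$ for large $k$. This shows that $\mathcal M$ is lower semicontinuous.

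By Michael's theorem (Theorem $3.1'''$ in~\cite{Mi}), a lower semicontinuous map from a metric space to the nonempty convex subsets of a finite-dimensional space has a continuous selection. Any continuous selection of $\mathcal M$ has the required properties. \hfill$\Box$

\end{document}
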